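# Conditional Perturbation of Many Queries: The Exact Optimum for Monotone Algorithms and Near-Tight Bounds for All Algorithms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Conditional perturbation enforces an uncertain access control rule by adding noise to the probability that the rule protects. Rastogi, Suciu and Welbourne found the least worst-case error for one probability, among monotone algorithms. We study a fixed batch of $k$ probabilities, ranging over $[0,1]^k$, each with its own privacy parameter.

For every $k$, all parameters in $(0,1)$, and every continuous nondecreasing loss, we find the exact optimum among monotone algorithms. For $\ell_p$ losses it is within a factor 2 of the optimum among all algorithms. For absolute error we then remove monotonicity. When the queries share one parameter, we determine the privacy budget needed for a given error up to an absolute additive constant, and give an efficient algorithm whose worst-case error is optimal up to a factor $1+O(k^{-1/2})$. When the parameters differ, we give a formula for the optimal error per query that is accurate to an additive $O(k^{-1/2}\log 2k)$.

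## 1. INTRODUCTION

An access control rule releases data when some context holds. If the system knows only the probability of the context, neither granting nor denying access is justified. Rastogi, Suciu and Welbourne [13] proposed to release a noisy value instead. Their conditional perturbation algorithm (CPA) takes $p\in[0,1]$ and returns a response whose densities under any two inputs have ratio at least $\rho$. This is local differential privacy with *budget* $\varepsilon=\ln(1/\rho)$.

Their main result, Theorems 3.8 and 3.9 of [13], concerns a two-step density $A_{opt}$. Its worst-case expected error is $2l=\sqrt\rho/(1+\sqrt\rho)$, and no monotone algorithm has a smaller one. The result covers a single value and a restricted class of algorithms. For several queries, [13] runs $A_{opt}$ separately on each and gives no lower bound. In this paper we extend the optimality theorem to any number of queries, and show that perturbing them separately is far from optimal.

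## 2. MOTIVATING APPLICATION

### 2.1 Data and Policy

We use the RFID setting of [13]. Alice asks whether Bob was in the Hall at each of $k$ times. The database holds a probability $p_i$ for each of these events. A rule lets Alice see the $i$-th event if she was in the Hall herself. This too is uncertain, so the system gives each event a privacy parameter $\rho_i$, which is small when she was probably there.

The guarantee required in [13], called *u-soundness*, applies to all the answers together. If two databases agree on the contexts, the likelihood ratio of the answers must be at least the smallest parameter among the views on which the databases differ.

### 2.2 Problem Statement

We ask how accurately the $k$ values can be released under this guarantee. Our contributions are as follows.

- We find the optimal monotone CPA for arbitrary parameters and any continuous nondecreasing loss. For $\ell_p$ losses we show that it is within a factor 2 of every CPA (Sec. 3).
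- For absolute error and a common parameter, we give a non-monotone CPA and a lower bound for all algorithms. They determine $1/\rho-1$ up to an absolute constant factor, for every $k$ and every error per query below $1/2$ (Sec. 4).
- For absolute error and arbitrary parameters, we determine the optimal total error among all algorithms up to an additive $16\sqrt k\ln(2k)$ (Sec. 5).

## 3. THE APPROACH

We treat $p=(p_1,\dots,p_k)$ as a single point and perturb it once. Order the queries so that
$$0<\rho_1\le\dots\le\rho_k<1,$$
and put $\varepsilon_j=\ln(1/\rho_j)$. Queries with parameter 0 or 1 are simply granted or denied, and we leave them out.

### 3.1 Two Naive Approaches

**Splitting** Algorithm 2 of [13] runs $A_{opt}$ on query $i$ with parameter $\rho_i^{1/k}$. For a common $\rho\to0$ and fixed $k$, its error per query has order $\rho^{1/(2k)}$. A better single-value algorithm cannot change this order. By Theorem 3.7(ii) below, one value released with parameter $\rho'$ has average error at least $\sqrt{\rho'}/4$. By the AM–GM inequality, any split of $\rho$ into $k$ factors therefore has error per query at least $\rho^{1/(2k)}/4$. Joint perturbation achieves order $\rho^{1/(k+1)}$.

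**Using the strictest parameter** One can perturb the whole vector with parameter $\rho_k$. But then one doubtful context degrades every answer.

### 3.2 Definition of Privacy and Utility

An algorithm $A$ is a Markov kernel from $[0,1]^k$ to $[0,1]^k$, and its response is used as the estimate. For unrestricted algorithms this loses nothing, since an estimator followed by clipping can be made part of $A$.

**DEFINITION 3.1 (SOUNDNESS).** *$A$ is sound if, for every $j$, all $p,p'$ that agree in their first $j-1$ coordinates, and every Borel set $B$,*
$$\Pr[A(p)\in B]\le \Pr[A(p')\in B]/\rho_j .$$
*When all the parameters equal $\rho$, we call $A$ $\rho$-private.*

Suppose the queries are $k$ views of a policy. Running a sound algorithm once and storing its response is u-sound for any sequence of requests for those views. Conversely, suppose the views are distinct tuples that occur nowhere else in the policy. Then $p$ ranges over the whole cube, and u-soundness implies Definition 3.1. Our lower bounds concern this case.

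**DEFINITION 3.2 (UTILITY).** *A loss is a continuous function $L$ on $[0,1]^k$ that is nondecreasing in each coordinate. The error of $A$ at $p$ is $\mathbf E\,L(|A(p)-p|)$, with the absolute value taken coordinatewise. The total error uses $L(u)=\sum_i u_i$. The error per query is the total error divided by $k$.*

**DEFINITION 3.3 (MONOTONICITY).** *$A$ is monotone if it is given by densities $f_p$ such that $f_p(r)\ge f_p(r')$ whenever $|r-p|\le|r'-p|$ in every coordinate.*

As in [13], the privacy inequality for a monotone algorithm is imposed pointwise on its densities. For $k=1$, Definition 3.3 is the definition in [13].

### 3.3 An Optimal Monotone CPA

Put $\rho_{k+1}=1$ and $\kappa_j=\rho_{j+1}/\rho_j\ge1$. Let $\phi_j(z)=z$ for $z\ge0$ and $\phi_j(z)=\kappa_jz$ for $z<0$.

Given a product probability measure $\Pi=\Pi_1\times\dots\times\Pi_k$ on the cube and a bounded Borel function $h$, define
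$$H_k=h,\qquad H_{j-1}(u_1,\dots,u_{j-1})=\int\phi_j\big(H_j(u_1,\dots,u_j)\big)\,\Pi_j(du_j),$$
$$N_\Pi(h)=H_0,\qquad f^h(u)=\prod_{j:\,H_j(u_1,\dots,u_j)<0}\kappa_j .$$
We write $N$ when $\Pi$ is uniform. Each $\phi_j$ is Lipschitz with slope at least 1. Hence the equation
$$N(L-v)=0$$
has a unique solution, which we denote by $v(L)$.

**The Algorithm** For $a,b\in[0,1]$, let $\mathrm{rk}(a,b)$ be the length of $\{z\in[0,1]:|z-a|\le|b-a|\}$. This function is continuous, and
$$|b-a|\le \mathrm{rk}(a,b)\le2|b-a|. \tag{1}$$
For fixed $a$ and uniform $b$, the value $\mathrm{rk}(a,b)$ is uniform.

> **Algorithm 1** Nested CPA
>
> **Inputs:** $p\in[0,1]^k$, parameters $\rho_1,\dots,\rho_k$, loss $L$
>
> 1. Let $f=f^{L-v(L)}$, computed for the uniform measure.
> 2. Return $r$ drawn from the density $f\big(\mathrm{rk}(p_1,r_1),\dots,\mathrm{rk}(p_k,r_k)\big)\big/\int f$.

**Optimality** Call a Borel function $f:[0,1]^k\to[0,\infty)$ *admissible* if $f(u)\le f(u')/\rho_j$ whenever $u,u'$ agree in their first $j-1$ coordinates. For a common parameter, the next lemma amounts to the known dual description of expectiles [4].

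**LEMMA 3.4.** *Every admissible $f$ satisfies $\int fh\,d\Pi\ge(\inf f)\,N_\Pi(h)$. The function $f^h$ is admissible, and $\int f^hh\,d\Pi=N_\Pi(h)$.*

**Proof** The *fiber* of $(u_1,\dots,u_j)$ is the set of points with that prefix. We prove the following by downward induction on $j$. If $b\ge0$ and $b\le f\le b/\rho_{j+1}$ on this fiber, then the integral of $fh$ over the remaining coordinates is at least $bH_j(u_1,\dots,u_j)$. For $j=k$ we have $f=b$, and the claim is clear.

Suppose $b\le f\le b/\rho_j$ on the fiber of $(u_1,\dots,u_{j-1})$. Fix $u_j$, let $m$ be the infimum of $f$ on the smaller fiber, and put $b'=\min(m,\kappa_jb)\in[b,\kappa_jb]$. On the smaller fiber,
$$f\ge b',\qquad f\le m/\rho_{j+1},\qquad f\le b/\rho_j=\kappa_jb/\rho_{j+1}.$$
So $b'\le f\le b'/\rho_{j+1}$ there, and the integral over that fiber is at least $b'H_j\ge b\,\phi_j(H_j)$. Integrating over $u_j$ completes the induction. The first assertion is the case $j=0$, $b=\inf f$.

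Changing coordinates $j,\dots,k$ affects only the factors $j,\dots,k$ of $f^h$. Their product lies in $[1,1/\rho_j]$, so $f^h$ is admissible. Finally, integrate $f^hh$ starting from the last coordinate. The $j$-th factor turns $H_j$ into $\phi_j(H_j)$, so the result is $H_0$. ∎

**LEMMA 3.5.** *Let $\ell(p,r)$ be continuous, and suppose $N_\Pi(\ell(\cdot,r))\ge\gamma\ge0$ for all $r$. If $X\sim\Pi$ and $A$ is sound, then $\mathbf E\,\ell(X,A(X))\ge\rho_1\gamma$.*

**Proof** Partition the cube into finitely many Borel cells $B$, and choose a point $r_B$ in each. The functions $f_B(p)=\Pr[A(p)\in B]$ are admissible, and $\sum_B\inf f_B\ge\rho_1\sum_Bf_B(0)=\rho_1$. By Lemma 3.4,
$$\sum_B\int f_B(p)\,\ell(p,r_B)\,\Pi(dp)\ge\rho_1\gamma .$$
Let the diameters of the cells tend to zero and use the uniform continuity of $\ell$. ∎

**THEOREM 3.6.** *Algorithm 1 is sound and monotone. Its error is at most $v(L)$ at every input.*

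**Proof** The ranks preserve the uniform measure, so the density in step 2 integrates to 1. If $p,p'$ share their first $j-1$ coordinates, then so do their rank vectors at any $r$. Soundness therefore follows from the admissibility of $f$.

Each $H_j$ is nondecreasing, so $f$ is nonincreasing, and the algorithm is monotone. By (1), its error is at most $\int fL/\int f$. This equals $v(L)$, because $\int f\cdot(L-v(L))=0$ by Lemma 3.4. ∎

**THEOREM 3.7.** *Let $A$ be sound.*

*(i) If $A$ is monotone, its error is at least $v(L)$ at some vertex of the cube.*

*(ii) Whether or not $A$ is monotone, its error averaged over a uniform input is at least $v(L')$, where $L'(u)=L(u/2)$. If $L(u/2)=L(u)/2$, as for every $\ell_p$ norm, then $v(L')=v(L)/2$.*

**Proof** (i) For a vertex $c$, the point at coordinatewise distance $u$ from $c$ is $|c-u|$. Put
$$\bar f(u)=2^{-k}\sum_{c\in\{0,1\}^k}f_c(|c-u|).$$
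This is a nonincreasing probability density, and $\int\bar fL$ is the average error at the vertices.

Fix a prefix $w$ of length $j-1$, and let $c'$ be $c$ with coordinates $j,\dots,k$ flipped. Then $|c-(w,\mathbf 0)|=|c'-(w,\mathbf 1)|$. Apply soundness to $c,c'$ at this point and sum over $c$. For all $z,z'$ we get
$$\bar f(w,z)\le\bar f(w,\mathbf 0)\le\bar f(w,\mathbf 1)/\rho_j\le\bar f(w,z')/\rho_j .$$
So $\bar f$ is admissible, and Lemma 3.4 gives $\int\bar f\cdot(L-v(L))\ge0$.

(ii) Put $\ell(p,r)=L'\big(\mathrm{rk}(r_1,p_1),\dots,\mathrm{rk}(r_k,p_k)\big)-v(L')$. The ranks preserve the uniform measure in each coordinate, so $N(\ell(\cdot,r))=N(L'-v(L'))=0$. By (1), $L(|r-p|)\ge\ell(p,r)+v(L')$. Now apply Lemma 3.5. The last assertion holds because $N(h/2)=N(h)/2$. ∎

### 3.4 Discussion

**A common parameter** Here $v=v(L)$ solves
$$\rho\,\mathbf E(L(U)-v)_+=\mathbf E(v-L(U))_+$$
for uniform $U$. For $k=1$ and $L(u)=u$ this gives $v=2l$, and Algorithm 1 is $A_{opt}$. For total error and $v\le1$ the equation reads
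$$(1/\rho-1)\,\frac{v^{k+1}}{(k+1)!}=\frac k2-v. \tag{2}$$
This gives the order $\rho^{1/(k+1)}$ stated in Sec. 3.1.

**Error at a single input** Theorem 3.9 of [13] also asserts that a monotone algorithm has error at least $l$ at *every* input. This assertion does not hold as stated. Let $A(p)$ be uniform for $p\ne1/2$. Let $A(1/2)$ have density $1/\rho$ on the centered interval of length $\rho/(1+\rho)$, and density $\rho$ elsewhere. Then $A$ is monotone and $\rho$-private, but its error at $1/2$ is $\rho/(2+2\rho)<l$. Theorem 3.7(ii) shows that the bound $l$ does hold on average, even without monotonicity.

## 4. NON-MONOTONE ALGORITHMS

We now consider all algorithms, for total error and a common parameter $\rho$. For a target error per query $D\in(0,1/2)$, define
$$\theta=1-2D,\qquad \tau=\theta\sqrt k,\qquad I(D)=2D-1-\ln(2D),$$
$$F(k,D)=\frac{\tau(1+\tau)^2}{D}\,e^{kI(D)} .$$
The function $I$ is convex and decreases from $\infty$ to 0. We will show that the least feasible value of $1/\rho-1$ is $\Theta(F(k,D))$. Throughout, $c$ and $C$ denote positive absolute constants.

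Both bounds use clipped Laplace noise. Let $z\in[0,1]$ and $s>0$. Draw a uniform sign $\sigma$ and an independent standard exponential $\xi$. Let $a$ be the distance from $z$ to the endpoint of $[0,1]$ in direction $\sigma$. Then
$$z+\sigma\min(\xi/s,a)\ \text{ has law }\ e^{-s|y-z|}\Lambda_s(dy),\qquad \Lambda_s=\tfrac12\,(s\,\mathrm{Leb}+\delta_0+\delta_1). \tag{3}$$
The measure $\Lambda_s$ does not depend on $z$. It is the weight measure of an interval from the theory of magnitude [17].

### 4.1 A CPA for a Common Parameter

**The Algorithm** We draw Laplace noise and scale it until the clipped displacement nearly exhausts a radius $w\in(0,k/2)$. Sometimes we ignore the input and sample from a fixed measure instead. To define that measure, put
$$t_n=\frac{k!}{(k-n)!\,(2w)^n},\qquad 0\le n\le k .$$
Let $\mu$ spread mass $\min(1,n/w)\,t_n$ uniformly over the $n$-dimensional faces of the cube, for each $n$. Let $M$ be its total mass.

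> **Algorithm 2** Scaled-noise CPA
>
> **Inputs:** $p\in[0,1]^k$, radius $w\in(0,k/2)$, probability $q\in(0,1)$
>
> 1. With probability $1-q$, return a sample from $\mu/M$. Otherwise continue.
> 2. Draw independent uniform signs $\sigma_i$. Let $a_i$ be the distance from $p_i$ to the endpoint in direction $\sigma_i$. If $\sum_i a_i<k/2$, reverse all signs, which replaces each $a_i$ by $1-a_i$.
> 3. Draw independent standard exponentials $\xi_0,\dots,\xi_k$.
> 4. Find $s>0$ with $g(s)=\xi_0$, where $g(s)=sw-\sum_{i=1}^k\min(\xi_i,sa_i)$.
> 5. Return $r(s)$, where $r_i(s)=p_i+\sigma_i\min(\xi_i/s,a_i)$.

The function $g$ is convex and piecewise linear, with $g(0)=0$ and $g(s)\to\infty$. So step 4 has a unique solution, which can be found by sorting the breakpoints. Given exact random samples, the algorithm uses $O(k\log k)$ arithmetic operations. Without clipping, steps 3–5 with uniform signs are the standard way to sample from an $\ell_1$ ball [3].

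**LEMMA 4.1.** *Algorithm 2 has total error at most $qw+(1-q)k/2$. It is $\rho$-private whenever $1/\rho-1\ge 2Mq/(1-q)$. Moreover, with $D=w/k$,*
$$M\le9(1+\tau)e^{kI(D)}.$$

**Proof** *Error.* We have $g(s)=s\,(w-\|r(s)-p\|_1)$, so step 5 returns a point within distance $w$ of $p$. The measure $\mu$ is invariant under $r\mapsto\mathbf 1-r$, so step 1 has expected error at most $1/2$ in each coordinate.

*Privacy.* Let $P_p$ be the law of the response produced by steps 2–5. We claim that $P_p\le2\mu$ for every $p$.

Let $n(r)$ be the number of coordinates of $r$ in $(0,1)$. Away from the breakpoints,
$$g'(s)=w-\sum_{i:\,sa_i<\xi_i}a_i=\Big(w-\sum_ia_i\Big)+\sum_{i:\,sa_i>\xi_i}a_i .$$
After step 2 we have $\sum_ia_i\ge k/2>w$. Each index in the last sum has $r_i(s)\in(0,1)$ and $a_i\le1$. Hence $g'(s)\le\min(w,n(r(s)))$.

Given the signs and $\xi_1,\dots,\xi_k$, the solution $s$ has density $g'e^{-g}$ on $\{g>0\}$. The law of the signs after step 2 is at most twice the uniform law. Therefore, with the expectation taken over uniform signs and $\xi_1,\dots,\xi_k$,
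$$P_p(B)\le2\int_0^\infty\mathbf E\Big[\mathbf 1_B(r(s))\,\min(w,n(r(s)))\,e^{-sw}e^{s\|r(s)-p\|_1}\Big]ds .$$
By (3), the last exponential cancels the density of $r(s)$. Thus
$$P_p(B)\le2\int_0^\infty e^{-sw}\int_B\min(w,n(r))\,\Lambda_s^{k}(dr)\,ds .$$
On each of the $\binom kn2^{k-n}$ open faces of dimension $n$, the product measure $\Lambda_s^k$ is $2^{-k}s^n$ times Lebesgue measure. Since $\int_0^\infty s^ne^{-sw}ds=n!/w^{n+1}$, the right side equals $2\mu(B)$. This proves the claim.

For every input, the law of the full response therefore lies between $(1-q)\mu/M$ and $(1-q+2Mq)\mu/M$. Privacy follows.

*Mass.* Let $T=\sum_nt_n$. Using $k!\le e\sqrt k\,(k/e)^k$,
$$T=\frac{k!}{(2w)^k}\sum_{m=0}^k\frac{(2w)^m}{m!}\le\frac{k!\,e^{2w}}{(2w)^k}\le e\sqrt k\,e^{kI(D)} .$$
Summing $(k-n)t_n=2w\,t_{n+1}$ over $n<k$ gives $\sum_nnt_n=k\theta T+2w$. So $M\le\min(T,\ \theta T/D+2)$. One of $D$ and $\theta$ is at least $1/3$, so $\min(1,\theta/D)\le3\theta$. Hence
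$$M\le2+3e\tau e^{kI(D)}\le9(1+\tau)e^{kI(D)}.\qquad∎$$

**THEOREM 4.2.** *Let $k\ge1$ and $0<D<1/2$. If $1/\rho-1\ge45F(k,D)$, then Algorithm 2, with suitable $w$ and $q$, is $\rho$-private and has error per query at most $D$ at every input.*

**Proof** Put
$$\eta=\frac1{2\sqrt k\,(1+\tau)},\qquad D'=(1-\eta)D,\qquad w=kD',\qquad q=\frac{1/2-D}{1/2-D'} .$$
Then $qw+(1-q)k/2=kD$, and
$$\frac q{1-q}=\frac{\theta}{2D\eta}=\frac{\tau(1+\tau)}D .$$
Also $(1-2D')\sqrt k\le\tau+1/2$. Since $-\ln(1-\eta)\le\eta+\eta^2$ for $0\le\eta\le1/2$,
$$k\big(I(D')-I(D)\big)\le k\theta\eta+k\eta^2=\frac{\tau}{2(1+\tau)}+\frac1{4(1+\tau)^2}\le\frac12 .$$
Lemma 4.1 now gives $2Mq/(1-q)\le27\sqrt e\,F(k,D)\le45F(k,D)$. ∎

**Example 4.3** Suppose Alice asks $k=100$ queries and wants error $D=1/4$ per query. Splitting as in [13] needs budget $2k\ln3>219$. Theorem 4.2 needs only $\ln(1+45F)<30$.

### 4.2 Optimality

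For the lower bound we draw each coordinate of the input from the probability measure
$$\pi_D=\theta\,\mathrm{Leb}+D(\delta_0+\delta_1)=2D\,\Lambda_s,\qquad s=\theta/D .$$

We use the Kolmogorov–Rogozin inequality [14]. Write $Q(Z;\lambda)=\sup_x\Pr[x\le Z\le x+\lambda]$. For independent $Z_i$ and $0<\lambda_0\le\lambda$,
$$Q\Big(\sum_iZ_i;\lambda\Big)\le C\,\frac{\lambda}{\lambda_0}\Big(\sum_i\big(1-Q(Z_i;\lambda_0)\big)\Big)^{-1/2}. \tag{4}$$

**LEMMA 4.4.** *Fix $r\in[0,1]^k$ and $s=\theta/D$. Perturb the coordinates of $r$ independently as in (3). Let $Z_i=\min(\xi_i/s,a_i)$ be the displacements, and let $S=\sum_iZ_i$. Then $\Pr[S\in J]\le C/\tau$ for every interval $J\subseteq(-\infty,kD]$ of length $1/s$.*

**Proof** Call $i$ *outer* if $|r_i-1/2|\ge1/4$. Note that $s\ge2\theta$. There are three cases.

Case 1: $s>1/4$. Then $\theta>1/9$, and for every $i$,
$$\Pr[Z_i\le D/3]\ge1-e^{-1/27},\qquad \Pr[Z_i\ge D]\ge e^{-\theta}/2\ge1/(2e).$$
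So $1-Q(Z_i;D/2)\ge c$. Apply (4) with $\lambda_0=D/2$ and $\lambda=1/s$, for which $\lambda/\lambda_0=2/\theta$.

Case 2: $s\le1/4$ and at least $k/2$ indices are outer. For an outer $i$,
$$\Pr[Z_i\le1/4]\ge1/2,\qquad\Pr[Z_i\ge3/4]\ge1/(2e).$$
Apply (4) with $\lambda_0=1/4$ and $\lambda=1/s$, for which $\lambda/\lambda_0\le2/\theta$.

Case 3: $s\le1/4$ and fewer than $k/2$ indices are outer. For every $i$,
$$\mathbf EZ_i=\frac{2-e^{-sr_i}-e^{-s(1-r_i)}}{2s}\ge\frac12-\frac s4+\frac s2\,r_i(1-r_i),$$
while $D=1/(2+s)\le\frac12-\frac s4+\frac{s^2}8$. At least $k/2$ indices have $r_i(1-r_i)\ge3/16$. Hence
$$\mathbf ES-kD\ge ks\,(3/64-s/8)\ge ks/64 .$$
Since $\mathrm{Var}\,S\le k/4$, Chebyshev's inequality gives
$$\Pr[S\le kD]\le\min\Big(1,\frac{1024}{ks^2}\Big)\le\frac{32}{s\sqrt k}\le\frac{16}\tau.\qquad∎$$

**THEOREM 4.5.** *There is an absolute constant $c>0$ such that, for all $k\ge1$ and $0<D<1/2$, the following holds. If some $\rho$-private algorithm has error per query at most $D$ at every input, then $1/\rho-1\ge c\,F(k,D)$.*

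**Proof** Let $X\sim\Pi=\pi_D^k$, and put
$$\beta=\sup_r\mathbf E\big(kD-\|X-r\|_1\big)_+ .$$
The median of $\pi_D$ is $1/2$, so $\mathbf E\|X-r\|_1\ge kD+k\theta/4$ for every $r$. For a common parameter, $N_\Pi(h)=\mathbf Eh-(1/\rho-1)\,\mathbf E(-h)_+$. Thus
$$N_\Pi\big(\|\cdot-r\|_1-kD\big)\ge k\theta/4-(1/\rho-1)\beta .$$
If the right side were positive, Lemma 3.5 would make the average total error exceed $kD$. Therefore
$$(1/\rho-1)\,\beta\ge k\theta/4. \tag{5}$$

The variable $\|X-r\|_1$ has mean at least $kD$ and variance at most $k/4$. So $\beta\le\sqrt k/2$, and
$$1/\rho-1\ge\tau/2. \tag{6}$$
If $\tau\le1/2$, then $D\ge1/4$ and $kI(D)\le k\theta^2\le1/4$. In that case $F\le12\tau$, and (6) proves the theorem.

Suppose $\tau>1/2$. Let $S$ be as in Lemma 4.4, and put $G=s(kD-S)$. We have $(2D)^ke^{skD}=e^{-kI(D)}$. Changing measure by (3) gives
$$\mathbf E\big(kD-\|X-r\|_1\big)_+=(2D)^k\,\mathbf E\big[(kD-S)_+e^{sS}\big]=\frac{e^{-kI(D)}}s\,\mathbf E\big[G_+e^{-G}\big].$$
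By Lemma 4.4,
$$\mathbf E\big[G_+e^{-G}\big]\le\sum_{n\ge0}(n+1)e^{-n}\Pr[n\le G\le n+1]\le C/\tau .$$
Since $k\theta s=\tau^2/D$, inequality (5) yields $1/\rho-1\ge c\,\tau^3e^{kI(D)}/D$. Finally, $F\le9\tau^3e^{kI(D)}/D$ when $\tau>1/2$. ∎

**COROLLARY 4.6.** *(i) For all $k\ge1$ and $0<D<1/2$, the infimum of the common budgets that allow worst-case error per query $D$ is*
$$k\big(2D-1-\ln 2D\big)+3\ln(1+\tau)+\ln(1/D)+O(1),$$
*where the $O(1)$ term is bounded by an absolute constant.*

*(ii) Given $k$ and $\rho\in(0,1)$, let $D_1$ solve $45F(k,D_1)=1/\rho-1$. Algorithm 2 achieves error per query $D_1$. Every $\rho$-private algorithm has worst-case error per query at least $D_1e^{-C/\sqrt k}$, and at least $D_1e^{-C/k}$ if $D_1\le1/4$.*

**Proof** (i) By Theorems 4.2 and 4.5, the infimum is $\ln(1+F)+O(1)$. For $\tau>1/2$, the quantity $1+F$ is within a constant factor of $(1+\tau)^3e^{kI(D)}/D$. For $\tau\le1/2$, both lie between 1 and an absolute constant.

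(ii) Differentiating, and discarding the contribution of the decreasing factor $(1+\tau)^2$, gives
$$-\frac{d\ln F}{d\ln D}\ge k\theta+\frac1\theta\ge2\sqrt k .$$
So $F$ decreases strictly from $\infty$ to 0, and $D_1$ is well defined. If some $D<D_1$ is achievable, then $F(k,D)\le(45/c)F(k,D_1)$ by Theorem 4.5. Integrating the derivative gives $\ln(D_1/D)\le C/\sqrt k$. If $D_1\le1/4$, use $k\theta\ge k/2$ instead. ∎

**The factor 2** Let $\rho\to0$ and then $k\to\infty$. By (2), the best monotone error per query, divided by $\rho^{1/(k+1)}$, tends to $1/e$. By Corollary 4.6(i), the corresponding upper and lower limits for all algorithms tend to $1/(2e)$. So the factor 2 in Theorem 3.7(ii) cannot be lowered.

## 5. EXTENSION TO DIFFERENT PARAMETERS

We return to arbitrary parameters, keeping total error and allowing all algorithms. Put $\varepsilon_{k+1}=0$. Let $\Gamma$ be the lower convex hull of the points $(j,\varepsilon_j)$, $1\le j\le k+1$, and put $R_i=\Gamma(i)-\Gamma(i+1)$. Then $R_1\ge\dots\ge R_k>0$ and
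$$\sum_{i\ge j}R_i\le\varepsilon_j,\quad\text{with equality if } j=1 \text{ or } R_{j-1}>R_j. \tag{7}$$
Define $D_i\in(0,1/2)$ by $I(D_i)=R_i$, and let $W=\sum_iD_i$.

We first restate Lemma 4.1 for a block of queries.

**LEMMA 5.1.** *For $b\ge1$ and $0<D<1/2$, there is an algorithm for $b$ values with common budget $bI(D)$ and total error at most $bD+6\ln(2b)/(1-2D)$.*

**Proof** Put $\alpha=\ln(20b^{3/2})$ and $w=bD+\alpha/\theta$. Since $\alpha+1\le6\ln(2b)$, it suffices to achieve error $w+1$. If $w+1\ge b/2$, return the center of the cube.

Otherwise run Algorithm 2 with radius $w$ and $q=1-2/b$. By Lemma 4.1, its error is at most $w+1$, and its likelihood ratios are at most
$$1+bM\le e^{\alpha+bI(w/b)} .$$
Integrating $-I'(t)\ge2(1-2t)$ from $D$ to $w/b$ gives $bI(D)-bI(w/b)\ge(w-bD)\theta=\alpha$. So the ratios are at most $e^{bI(D)}$. ∎

**THEOREM 5.2.** *Every sound algorithm has total error at least $W$ at some input. There is a sound algorithm with total error at most $W+16\sqrt k\ln(2k)$ at every input.*

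**Proof** Write $\theta_i=1-2D_i$ and $s_i=\theta_i/D_i$.

*Lower bound.* Draw $X_i\sim\pi_{D_i}$ independently. Let $Y=A(X)$ and $d_i=\mathbf E|Y_i-X_i|$. Fix $j$, and let $Y'=A(X_1,\dots,X_{j-1},0,\dots,0)$, which is independent of $X_j,\dots,X_k$. Soundness and (3) give
$$\mathbf E\,e^{-\sum_{i\ge j}s_i|Y_i-X_i|}\le e^{\varepsilon_j}\,\mathbf E\,e^{-\sum_{i\ge j}s_i|Y'_i-X_i|}=e^{\varepsilon_j}\prod_{i\ge j}2D_i .$$
Apply Jensen's inequality and the identity $-\ln(2D_i)=R_i+s_iD_i$ to obtain
$$\Delta_j:=\sum_{i\ge j}s_i(d_i-D_i)\ \ge\ \sum_{i\ge j}R_i-\varepsilon_j .$$
With the convention $1/s_0=0$, summation by parts gives
$$\sum_i(d_i-D_i)=\sum_j\Big(\frac1{s_j}-\frac1{s_{j-1}}\Big)\Delta_j .$$
The coefficients are nonnegative. They vanish unless $j=1$ or $R_{j-1}>R_j$, and for such $j$ we have $\Delta_j\ge0$ by (7). Hence $\sum_id_i\ge W$.

*Construction.* For each integer $m\ge0$ with $2^m\le\sqrt k$, let group $m$ consist of the $k_m$ indices with $2^{-m-1}<\theta_i\le2^{-m}$. List its indices in increasing order. Cut the list into full blocks $B_1,\dots,B_n$ of size $b=\lceil2^m\sqrt k\,\rceil\le k$, followed by a shorter remainder.

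For $t<n$, answer $B_t$ by Lemma 5.1, taking $D$ to be the mean of the $D_i$ over the *next* block $B_{t+1}$. Use independent randomness for different blocks. Answer every other query with $1/2$.

*Soundness.* By the convexity of $I$, block $B_t$ uses budget at most $\sum_{i\in B_{t+1}}R_i$. Let two inputs agree before coordinate $j$. The law of the answer on $B_t$ can change only if $B_t$ contains an index at least $j$, and then every index of $B_{t+1}$ exceeds $j$. So the logarithm of the joint likelihood ratio is at most $\sum_{i>j}R_i\le\varepsilon_j$.

*Error.* We bound the excess over $W$. An index in no group has $\theta_i<1/\sqrt k$, so these indices contribute at most $\sqrt k/2$ in all.

In group $m$, the terms $bD$ from Lemma 5.1 add up to the sum of the $D_i$ over $B_2,\dots,B_n$. The constant answers on $B_n$ and the remainder cost at most $1/2$ each. We compare them with the $D_i$ on $B_1$ and the remainder, which gives an excess of at most $2b\cdot2^{-m-1}\le2\sqrt k$. The logarithmic terms add at most
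$$\frac{k_m}b\cdot6\ln(2k)\cdot2^{m+1}\le\frac{12k_m\ln(2k)}{\sqrt k}.$$
There are at most $1+\frac12\log_2k$ groups. The total excess is therefore at most
$$\sqrt k\,\big(\tfrac52+\log_2k+12\ln(2k)\big)\le16\sqrt k\ln(2k).\qquad∎$$

**Size of the remainder** A term of order $\sqrt k$ is unavoidable. For the common budget $\varepsilon=0.1$ we have $k/2-W\sim\sqrt{k/20}$ as $k\to\infty$. By (6), no algorithm has worst-case total error below $k/2-(e^{0.1}-1)\sqrt k$. The gap between the optimum and $W$ thus exceeds $\sqrt k/10$ for large $k$.

## 6. RELATED WORK

The closest work is [13], from which we take the model, monotonicity, and the two-step density that Algorithm 1 generalizes. Zheng, Mishra and Hu [18] arrive at the same density for one value. They prove it optimal among piecewise mechanisms under a numerically supported hypothesis, and treat several dimensions by splitting the budget. Ghazi et al. [9] find the optimal mechanism for one value with a known, finitely supported prior. For finite alphabets, optimal mechanisms can be taken to have two-valued likelihoods [10], and transitive symmetry reduces the search to finitely many candidates [12]. Here the alphabet is a solid cube, which has no transitive symmetry.

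Much work on bounded numerical data concerns unbiased reports under squared error [2, 8, 15, 19]. Exact optima are known there for the Euclidean sphere [2] and for one value with a small budget [19]. We allow bias and measure the absolute error of a single response, as [13] does.

Soundness is metric differential privacy [7] for an ultrametric. General geometric bounds on the accuracy of metrically private mechanisms appear in [6]. Aliakbarpour et al. [1] handle coordinates with sorted privacy levels by running independent mechanisms on nested sets of coordinates. We know of no earlier exact optimum under Definition 3.1 with different parameters, and of no earlier determination of the budget in Corollary 4.6.

Several of our tools are borrowed. The measure $\Lambda_s$ appears in Willerton [17], and its normalization is the maximum entropy measure of an interval in the sense of Leinster and Roff [11]. The Jensen step in Theorem 5.2 is the classical dual bound of rate-distortion theory [5]. Links between that theory and differential privacy are developed in [16].

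## 7. CONCLUSION

We extended the optimality theorem for conditional perturbation from one value to a fixed batch of values. Among monotone algorithms the optimum is exact, for arbitrary parameters and continuous nondecreasing losses. Among all algorithms, for absolute error, we determined the common budget up to an additive constant, and the total error for arbitrary parameters up to $O(\sqrt k\log 2k)$. We have not determined the additive constant, or whether the logarithm is needed. Adaptively chosen queries, and lower bounds for logically dependent views, remain to be studied.
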